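\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{mydef}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbf{R}}

\begin{document}

\begin{center}\LARGE Multiple Equilibria with Observed Actions:\\ A Correction and a Short Proof
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\emph{\textbf{Abstract:} Grafenhofer and Kuhle (2021) state conditions under which a regime change game, with private signals about the fundamental and about the size of the attack, has a continuum of equilibria. We show that their statement is false as printed, and we derive a corrected version from one auxiliary two-player game. Their likelihood ratio condition must be tightened when the cost of attacking is below one half. It then yields a continuum of mixed equilibria for all the independent, symmetric errors that they admit. If the error in the signal about the fundamental is also log-concave, it yields a continuum of pure equilibria, in their sense.}

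\bigskip

\noindent\emph{Every banker knows that if he has to prove that he is worthy of credit, however good may be his arguments, in fact his credit is gone.}\footnote{Walter Bagehot, \emph{Lombard Street}, 1873.}

\section{Introduction}

In the global games of \citet{Car93} and \citet{Mor98}, precise private information about payoffs selects one equilibrium. \citet{GK21}, henceforth GK, argue that precise private information about \emph{actions} has the opposite effect. A depositor who sees a long queue joins it, and one who sees a short queue goes home, so both queues can be self-confirming. The main result of GK, their Proposition 4, asserts a continuum of equilibria under two inequalities on the error distributions.

GK first show that best responses preserve the class of attacks that are large below a threshold $t$ and small above it. They then iterate best responses and pass to a convergent subsequence. We keep the first idea and replace the iteration by a game between two fictitious players. One chooses the agents' strategy. The other chooses the size of the attack, so as to maximize a function whose first order condition is the steady state equation. Any Nash equilibrium of this game is a steady state. We need no bounds on derivatives of attack functions, no diagonal sequence, and no continuous best-response operator.

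\emph{Scope:} The printed proposition cannot be proved, because it is false. Our version differs from it in two ways, and each is prompted by a counterexample.

First, the bound $(1-c)/c$ on GK's likelihood ratio, where $c$ is the cost of attacking, becomes $\min\{(1-c)/c,\,c/(1-c)\}$. This changes nothing for $c\geq\frac12$. For small $c$, the printed conditions admit a game with at most one equilibrium.

Second, for general densities our equilibria are mixed: indifferent agents may randomize, and chance may select among the steady states at a given fundamental. Even the corrected conditions admit a game with no equilibrium in GK's pure sense. We obtain pure equilibria when the error in the signal about the fundamental is log-concave, which covers GK's normal example. For $c\geq\frac12$ and errors that are not log-concave, we neither prove nor refute the pure statement.

\emph{Related literature:} The model, the thresholds $t$, and the estimates in Lemma \ref{bands} below are due to GK, and already appear in \citet{GK19}. We know of no other proof of their proposition. Public signals about actions are studied by \citet{Ang06}.

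Our tools are standard. A fictitious player who enforces an equilibrium condition goes back to \citet{Arr54}. Describing behavior by a joint distribution follows \citet{Mil85}. Aggregates that remain random given the fundamental appear in \citet{Heb23}, where agents also learn about aggregate actions, and in the weak solutions of \citet{Car16}, who likewise remove the extra randomness under a monotonicity assumption. Our purity argument combines monotone likelihood ratios \citep{Kar56} with monotone comparative statics \citep{Top78}.

\emph{Organization:} Section \ref{model} sets up the game, recalls GK's claim, and solves their one-signal example explicitly. Section \ref{main} states the main result and the counterexamples, and Section \ref{discussion} discusses them. The proofs are in Appendices \ref{proofmain} and \ref{proofcounter}.

\section{Model}\label{model}

Agents of total mass one decide whether to attack a regime of strength $\theta$. Attacking costs $c\in(0,1)$, and it pays one if the mass $A$ of attackers satisfies $A\geq\theta$. Abstaining pays zero. The prior over $\theta$ is Lebesgue measure. Each agent privately observes
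\[
x=\theta+\epsilon^x,\qquad y=A+\epsilon^y .
\]
The errors are independent, with symmetric densities $f_x,f_y$ and distribution functions $F_x,F_y$.

A \emph{strategy} is a measurable $\sigma:\R^2\to[0,1]$, the probability of attacking given $(x,y)$. If the fundamental is $\theta$ and the attack has size $a$, the mass of agents who choose to attack is
\[
H_\sigma(\theta,a):=\iint\sigma(x,y)f_x(x-\theta)f_y(y-a)\,dx\,dy .
\]
An \emph{outcome} is a Borel measure $\mu$ on pairs $(\theta,a)\in\R\times[0,1]$ whose $\theta$-marginal is the prior. A measurable attack function $A(\theta)$ is identified with the outcome carried by its graph. Given $\mu$, the posterior odds of success are $S/N$, where
\begin{align*}
S(x,y)&:=\int_{\{a\geq\theta\}}f_x(x-\theta)f_y(y-a)\,d\mu,\\
N(x,y)&:=\int_{\{a<\theta\}}f_x(x-\theta)f_y(y-a)\,d\mu .
\end{align*}
Both are finite almost everywhere (a.e.), since $\int(S+N)\,dy=1$. The expected gain from attacking has the sign of
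\[
D_\mu:=(1-c)S-cN .
\]

\begin{mydef}[Equilibrium]\label{eq}
A pair $(\sigma,\mu)$ is a \emph{mixed equilibrium} if
\begin{itemize}
\item[(i)] $\sigma=1$ a.e.\ on $\{D_\mu>0\}$, and $\sigma=0$ a.e.\ on $\{D_\mu<0\}$;
\item[(ii)] $a=H_\sigma(\theta,a)$ for $\mu$-almost all $(\theta,a)$.
\end{itemize}
An attack function $A$, with outcome $\mu$, is a \emph{pure equilibrium} if $A(\theta)=H_\sigma(\theta,A(\theta))$ for every $\theta$, where $\sigma$ is the indicator of $\{D_\mu\geq0\}$.
\end{mydef}

Pure equilibria are exactly the equilibria of GK's Definition 1.

\subsection{The \citet{GK21} Benchmark}\label{benchmark}

For $\delta,\gamma,\xi>0$, define
\[
L:=\frac{F_x(\xi)}{1-F_x(\xi)}\;\sup_{\eta\geq1-\delta-\gamma}\;
\frac{\sup_{a\in[0,\delta]}f_y(\eta-a)}{\inf_{a\in[1-\delta,1]}f_y(\eta-a)} .
\]
A bound on $L$ presupposes that all denominators are positive. By symmetry, $f_y$ is then bounded away from zero on bounded sets. Proposition 4 of GK claims a continuum of pure equilibria whenever\footnote{GK also require $1-\delta\geq\gamma$, which follows from the first inequality.}
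\begin{equation}\label{printed}
3\delta+2\gamma<1,\qquad L\leq\frac{1-c}{c},\qquad F_x(\xi)F_y(\gamma)\geq1-\delta .
\end{equation}

Their argument has two gaps. Their Lemma 2 shows that pessimistic agents assign probability at least $c$ to failure, whereas abstaining requires at least $1-c$. In addition, the limit of a subsequence of iterates need not be a fixed point, even for a continuous operator.

\subsection{One Signal: An Explicit Solution}\label{one}

GK begin with a simpler game, in which the only signal is $z=A-\theta+\epsilon$, and $\epsilon$ is centered normal with precision $\alpha_z$. Pure equilibria are defined in the same way. Their Proposition 2 states that there are multiple equilibria if $\alpha_z>2\pi$. This is correct, and the equilibria can be written down.

\begin{prop}\label{onesignal}
If $\alpha_z>2\pi$, the one-signal game with normal errors has a continuum of pure equilibria for every $c\in(0,1)$.
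\end{prop}

\begin{proof}
Let $G$ and $g$ be the distribution function and density of $\epsilon$, and put $T(u):=G(u)-u$. Then $T(u)\to\mp\infty$ as $u\to\pm\infty$. Hence $T(u)=v$ has a largest and a smallest solution, and both strictly decrease in $v$. Since $T'(0)>0$, they differ for all $v$ in some open interval. Fix $\tau$ in this interval. Let $u(v)$ be the largest solution for $v<\tau$ and the smallest for $v\geq\tau$. Then $u(v)$ strictly decreases, and $|u(v)+v|<1$. We can therefore define $v^*$, $z^*$ and $A$ by
\begin{gather*}
\int_{-\infty}^{v^*}g(u(v))\,dv=c\int_{-\infty}^{\infty}g(u(v))\,dv,\\
z^*:=-u(v^*),\qquad A(\theta):=G(u(\theta+z^*)).
\end{gather*}

With $v=\theta+z^*$ we have $A(\theta)-\theta=u(v)+z^*$, so the attack succeeds if and only if $v\leq v^*$. Given $z$, the posterior density of $v$ is proportional to $g(u(v))e^{\alpha_z(z-z^*)u(v)}$. The probability of success thus equals $c$ at $z=z^*$, is larger for $z>z^*$, and is smaller for $z<z^*$. So the mass of attackers is $G(A(\theta)-\theta-z^*)=A(\theta)$, as required. Different values of $\tau$ give functions $u$, and hence functions $A$, with different ranges.
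\end{proof}

\section{Two Signals with General Errors}\label{main}

We return to the signals $x$ and $y$. Our main result is the following.

\begin{prop}\label{mainprop}
Let the errors be independent and symmetric, and suppose that $\delta,\gamma,\xi>0$ satisfy
\begin{equation}\label{corrected}
\delta+\gamma<\frac12,\qquad L\leq\min\Big\{\frac{1-c}{c},\frac{c}{1-c}\Big\},\qquad F_x(\xi)F_y(\gamma)\geq1-\delta .
\end{equation}
Then, for every $t\in(\delta,1-\delta)$:
\begin{enumerate}
\item There is a mixed equilibrium in which, up to a null set, the attack succeeds if and only if $\theta<t$.
\item If $f_x$ is log-concave, there is a nonincreasing pure equilibrium in which the attack succeeds if and only if $\theta<t$.
\end{enumerate}
\end{prop}
\begin{proof} See Appendix \ref{proofmain}. \end{proof}

For $c\geq\frac12$, the printed conditions \eqref{printed} imply \eqref{corrected}. The proof rests on the function
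\begin{equation}\label{psi}
\Psi_\sigma(\theta,a):=\int_0^a\big(H_\sigma(\theta,b)-b\big)\,db ,
\end{equation}
whose critical points in $a$ are the steady states. A fictitious player maximizes it over $[1-\delta,1]$ when $\theta<t$, and over $[0,\delta]$ otherwise. If $f_x$ is log-concave, his maximizers fall with $\theta$, which leaves him no room to randomize.

Neither of our departures from GK's statement can simply be dropped:

\begin{prop}\label{counter}
There are games with independent, symmetric errors in which, respectively,
\begin{enumerate}
\item \eqref{printed} holds and both densities are log-concave, but there is at most one equilibrium outcome, pure or mixed;
\item \eqref{printed} and \eqref{corrected} both hold, but there is no pure equilibrium.
\end{enumerate}
Both games have $c<\frac12$.
\end{prop}
\begin{proof} See Appendix \ref{proofcounter}. \end{proof}

For normal errors, GK's conclusion survives at every cost $c$.

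\begin{example}
Let both errors be normal, and let $\alpha_y$ be the precision of $y$. Take $\delta=0.2$, $\gamma=0.1$ and $F_x(\xi)=0.9$. For $\eta\geq0.7$ and $b\in[0.8,1]$,
\[
(\eta-0.2)^2-(\eta-b)^2=(b-0.2)(2\eta-b-0.2)\geq0.12 ,
\]
so $L\leq9e^{-0.06\alpha_y}$. Given $c$, conditions \eqref{corrected} thus hold for all large $\alpha_y$, whatever the precision of $x$, and there is a continuum of pure equilibria.
\end{example}

\section{Discussion}\label{discussion}

A threshold is self-confirming when a long queue persuades agents to join and a short queue persuades them to stay away. The printed likelihood ratio condition secures only the first effect. If attacking is very cheap, the queue hardly affects behavior, and the global games selection can return. Once both effects are secured, one application of a standard fixed point theorem gives a mixed equilibrium for each threshold, and log-concavity of $f_x$ makes it pure.

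Our second counterexample uses GK's convention that indifferent agents attack. We do not know whether, for general densities, it would suffice to let these agents randomize while keeping the attack a function of $\theta$.

\appendix

\section{Proof of Proposition \ref{mainprop}}\label{proofmain}

Fix $t\in(\delta,1-\delta)$. Define two sets of states $(\theta,a)$ and two sets of signals $(x,y)$:
\begin{align*}
X_+&:=(-\infty,t]\times[1-\delta,1], & Q_+&:=\{x\leq t+\xi,\ y\geq1-\delta-\gamma\},\\
X_-&:=[t,\infty)\times[0,\delta], & Q_-&:=\{x\geq t-\xi,\ y\leq\delta+\gamma\}.
\end{align*}
Both pairs are disjoint. The attack succeeds on $X_+$ and fails on $X_-$. Let $\mathcal M$ be the set of outcomes carried by $X:=X_+\cup X_-$. Let $\Sigma$ be the set of strategies that equal $1$ a.e.\ on $Q_+$ and $0$ a.e.\ on $Q_-$. The following is GK's Lemma 2 with the corrected constant.

\begin{lemma}\label{bands}
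Let $\mu\in\mathcal M$ and $\sigma\in\Sigma$.
\begin{enumerate}
\item $D_\mu\geq0$ on $Q_+$, and $D_\mu\leq0$ on $Q_-$.
\item $H_\sigma\geq1-\delta$ on $X_+$, and $H_\sigma\leq\delta$ on $X_-$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The $\mu$-integral of $f_x(x-\theta)$ is $1-F_x(x-t)$ over $X_+$ and $F_x(x-t)$ over $X_-$. On $Q_+$, therefore,
\[
S\geq(1-F_x(\xi))\inf_{a\in[1-\delta,1]}f_y(y-a),\qquad N\leq F_x(\xi)\sup_{a\in[0,\delta]}f_y(y-a),
\]
and so $N\leq LS\leq\frac{1-c}{c}S$. Reflecting $\theta,x$ about $t$ and $a,y$ about $\frac12$ exchanges $X_+$ with $X_-$ and $Q_+$ with $Q_-$, and preserves the densities. Hence $S\leq LN\leq\frac{c}{1-c}N$ on $Q_-$.

2. In a state in $X_+$, errors $\epsilon^x\leq\xi$ and $\epsilon^y\geq-\gamma$ put the signal in $Q_+$. They occur with probability $F_x(\xi)F_y(\gamma)\geq1-\delta$. Reflection gives the claim for $X_-$.
\end{proof}

\subsection{The Auxiliary Game}\label{aux}

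Player 1 chooses $\sigma\in\Sigma$, and player 2 chooses $\mu\in\mathcal M$. With the weight $w(x):=e^{-|x|}$, their payoffs are
\[
U_1:=\iint w(x)\,\sigma D_\mu\,dx\,dy,\qquad U_2:=\int w(\theta)\,\Psi_\sigma(\theta,a)\,d\mu .
\]

\emph{The game has a Nash equilibrium.} We use the theorem of \citet{Fan52} and \citet{Gli52}: a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if its graph is closed and its values are nonempty and convex. It applies to best replies when strategy sets are compact and convex, and payoffs are jointly continuous and affine in the player's own strategy.

Give $\Sigma\subset L^\infty(\R^2)$ the weak$^*$ topology. Give $\mathcal M$ the vague topology, in which measures are tested against continuous functions of compact support. Both sets are nonempty, convex, compact and metrizable.\footnote{For $\Sigma$ this is the Banach--Alaoglu theorem. The measures in $\mathcal M$ are uniformly bounded on compact sets. Their vague limits stay in $\mathcal M$ because $X$ is closed and $a$ ranges over a compact set.} Each payoff is affine in the player's own strategy. Each has the form $\int\varphi_\sigma\,d\mu$, with
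\[
\varphi_\sigma=(\mathbf 1_{X_+}-c)H_{w\sigma}\quad\text{for }U_1,\qquad \varphi_\sigma=w(\theta)\Psi_\sigma\quad\text{for }U_2 .
\]
Translation is continuous in $L^1$, so the functions $H_\sigma$, $0\leq\sigma\leq1$, are equicontinuous. Thus $\varphi_\sigma$ is continuous on $X$, and $\sigma_n\to\sigma$ implies $\varphi_{\sigma_n}\to\varphi_\sigma$ pointwise, hence uniformly on compact sets. Moreover, $|\varphi_\sigma|$ is bounded by a fixed integrable function of $\theta$, namely $w*f_x$ or $w$. So both payoffs are jointly continuous, and a Nash equilibrium $(\sigma,\mu)$ exists.

\emph{It is a mixed equilibrium.} By part 1 of Lemma \ref{bands}, $\Sigma$ contains a strategy that maximizes the integrand of $U_1$ over $[0,1]$ at almost every signal. The best reply $\sigma$ must do so too, and this is (i).

Let $I(\theta):=[1-\delta,1]$ for $\theta<t$, and $I(\theta):=[0,\delta]$ otherwise. Call $a$ a \emph{maximizer at $\theta$} if it maximizes $\Psi_\sigma(\theta,\cdot)$ on $I(\theta)$. The largest maximizer $A(\theta)$ is upper semicontinuous on each side of $t$, so it defines an outcome in $\mathcal M$. Hence the best reply $\mu$ is carried by maximizers. By part 2 of Lemma \ref{bands}, $H_\sigma(\theta,\cdot)$ maps $I(\theta)$ into itself. If $H_\sigma(\theta,a)\neq a$, a small move from $a$ toward $H_\sigma(\theta,a)$ therefore stays in $I(\theta)$, and by \eqref{psi} it raises $\Psi_\sigma$. Consequently,
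\begin{equation}\label{steady}
a=H_\sigma(\theta,a)\quad\text{for every $\theta$ and every maximizer $a$ at $\theta$.}
\end{equation}
This gives (ii), and proves part 1 of the proposition.\qed

\subsection{Purity}\label{purity}

Let $f_x$ be log-concave. We show that the equilibrium just found is pure. Put $J:=\{x:0<F_x(x-t)<1\}$, an open interval on which $F_x(x-t)$ strictly increases.

\emph{Agents use cutoffs.} Discarding null sets, fix $y$ and consider only those $x$ at which $S$ and $N$ are finite. To the left of $J$ we have $N=0<S$, and to the right $S=0<N$. For $x<x'$ in $J$ and $\theta<t<\theta'$, log-concavity gives
\[
f_x(x-\theta)f_x(x'-\theta')-f_x(x'-\theta)f_x(x-\theta')\geq0 .
\]
The Lebesgue integral of the left side over $\theta<t<\theta'$ is $F_x(x'-t)-F_x(x-t)>0$. Integrating it instead against $\mu\otimes\mu$, with the positive weight $f_y(y-a)f_y(y-a')$, yields $S(x,y)N(x',y)>S(x',y)N(x,y)$. So $S/N$ strictly decreases on $J$.

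As $x$ rises from $t$ to the right end of $J$, $f_x(x-\theta)$ decreases to zero for each $\theta<t$. Hence $S\to0$, while $N\geq\frac12\inf_{a\in[0,1]}f_y(y-a)>0$. Symmetrically, $N/S\to0$ at the left end. Thus there is a $k(y)\in J$ with $D_\mu>0$ for $x<k(y)$ and $D_\mu<0$ for $x>k(y)$. By (i), $\sigma$ is a.e.\ the indicator of $\{D_\mu\geq0\}$, and
\begin{equation}\label{cut}
H_\sigma(\theta,a)=\int F_x(k(y)-\theta)f_y(y-a)\,dy .
\end{equation}

\emph{Maximizers fall with $\theta$.} Let $a$ and $a'$ be maximizers at $\theta$ and $\theta'$, where $t\leq\theta<\theta'$, and suppose that $a<a'$. Then $H_\sigma(\theta',a')=a'>0$, so $F_x(k(y)-\theta')>0$ for a set of $y$ of positive measure. Since $k(y)\in J$, these values are also below one, and hence strictly below $F_x(k(y)-\theta)$. By \eqref{cut}, $H_\sigma(\theta',b)<H_\sigma(\theta,b)$ for all $b$. This gives the contradiction
\[
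0\leq\Psi_\sigma(\theta',a')-\Psi_\sigma(\theta',a)<\Psi_\sigma(\theta,a')-\Psi_\sigma(\theta,a)\leq0 .
\]
So $a'\leq a$. The case $\theta<\theta'<t$ follows by reflection, and the case $\theta<t\leq\theta'$ is immediate.

It follows that $A$ is nonincreasing, and that the open intervals between the smallest and the largest maximizer are disjoint for different $\theta$. Only countably many of them can be nonempty. Hence $\mu$ is the outcome of $A$, and by \eqref{steady} $A$ is a pure equilibrium.\qed

\section{Proof of Proposition \ref{counter}}\label{proofcounter}

Both games use $f_y(y)=10e^{-20|y|}$, for which
\begin{equation}\label{laplace}
f_y(y-a)\leq e^{20|a-b|}f_y(y-b),\qquad\int|f_y(y-a)-f_y(y-b)|\,dy\leq20|a-b| .
\end{equation}
Take $\delta=0.2$, $\gamma=0.1$ and $F_x(\xi)=0.9$. Then $3\delta+2\gamma<1$ and $F_x(\xi)F_y(\gamma)=0.9(1-e^{-2}/2)>0.8$. For $\eta\geq0.7$ and $b\in[0.8,1]$ we have $(\eta-0.2)-|\eta-b|\geq0.2$, so $L\leq9e^{-4}<\frac14$. Whatever the symmetric density $f_x$, conditions \eqref{printed} therefore hold for all $c\leq\frac12$, and \eqref{corrected} holds for $c=\frac15$. Note that in any outcome the attack succeeds for $\theta\leq0$ and fails for $\theta>1$.

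\subsection{At Most One Equilibrium}

Let $c=e^{-50}$, and let $f_x$ be uniform on $[-50,50]$. Write $s:=x-50$. The signal confines $\theta$ to $[s,s+100]$, and given $\theta$, $s$ is uniform on $[\theta-100,\theta]$.

Consider any mixed equilibrium. Agents with $s\geq1$ abstain. Agents with $s\leq-1$ attack, since by \eqref{laplace} their probability of success is at least $e^{-20}/100>c$. So at most two percent of the agents respond to $y$, and
\begin{equation}\label{contract}
|H_\sigma(\theta,a)-H_\sigma(\theta,b)|\leq0.4\,|a-b| .
\end{equation}
Also, $H_\sigma$ is nonincreasing in $\theta$: as the interval $[\theta-100,\theta]$ moves to the right, either the agents who enter it all abstain, or those who leave it all attack. Hence $a=H_\sigma(\theta,a)$ has a unique solution $A(\theta)$, which is continuous and nonincreasing. The attack succeeds if and only if $\theta\leq t$, where $t=A(t)$. Put $B(v):=A(t+v)$. Since $t=B(0)$, the function $B$ determines the outcome.

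An agent with $s=t-r$, where $0<r<100$, has log odds
\[
\Lambda(r)=\log\int_{-r}^0f_y(y-B(v))\,dv-\log\int_0^{100-r}f_y(y-B(v))\,dv .
\]
These increase from $-\infty$ to $\infty$, with $\Lambda'(r)\geq e^{-20}/r$. He therefore attacks when $r$ exceeds a cutoff $r(y)$. His probability of success is at least $e^{-20}r/100$, so $r(y)\leq100e^{-30}$. On $(0,100e^{-30}]$ we have $\Lambda'\geq e^{10}/100$. The steady state equation reads
\[
B(v)=\int F_x(50-r(y)-v)f_y(y-B(v))\,dy .
\]

Now take two equilibria, and let $d:=\sup|B-\tilde B|$. By \eqref{laplace}, $|\Lambda-\tilde\Lambda|\leq40d$, and hence $|r(y)-\tilde r(y)|\leq4000e^{-10}d\leq d$. The slope of $F_x$ is at most $0.01$, so the last display and \eqref{contract} give $d\leq0.01d+0.4d$. Thus $d=0$.\qed

\subsection{No Pure Equilibrium}

Let $c=\frac15$, so that agents attack if and only if $S/N\geq\frac14$. By the intermediate value theorem, there is a $p\in(0,e^{-20}/3)$ with
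\begin{equation}\label{p}
\frac{p\,e^{20(1-p)}}{(1-2p)e^{20p}+p}=\frac14 .
\end{equation}
Let $\epsilon^x$ be a uniform variable on $[-1,1]$ plus an independent shift, which equals $-100$, $0$, $100$ with probabilities $p$, $1-2p$, $p$.

Suppose that $A$ is a pure equilibrium, with attack set $\Gamma:=\{D_\mu\geq0\}$. Agents with $x\geq102$ abstain. Agents with $x\leq-1$ attack, since their odds are at least $e^{-20}(1-p)/p>\frac14$. Let $q(\theta,a)$ be the probability of $\Gamma$ when $x$ is uniform on $[\theta-1,\theta+1]$ and $y=a+\epsilon^y$. For $\theta\in[3,98]$, the equilibrium equations are
\begin{align*}
A(\theta-100)&=1-p+u(\theta),\qquad\text{where } u(\theta):=p\,q(\theta,A(\theta-100)),\\
A(\theta)&=p+(1-2p)\,q(\theta,A(\theta)),\\
A(\theta+100)&=p\,q(\theta,A(\theta+100)).
\end{align*}
We have $u(\theta)\leq p$ and, by \eqref{laplace}, $u(\theta)\leq q(\theta,A(\theta))/3$. Hence $\min\{A(\theta),\frac12\}\geq p+2u(\theta)$.

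For $b\in[1-p,1]$ and $a\in[0,1]$ we have $|b-a|\leq b-\min\{a,\frac12\}$. By \eqref{laplace}, the number $m:=\max_{b\in[1-p,1]}f_y(y-b)e^{-20b}$ therefore satisfies
\[
f_y(y-b)\leq m\,e^{20b},\qquad f_y(y-a)\geq m\,e^{20\min\{a,1/2\}} .
\]
An agent with $x\in[4,97]$ knows that $\theta$ is within distance one of $x-100$, $x$ or $x+100$, and only the first case is a success. Let $E\geq1$ be the average of $e^{20u}$ over $[x-1,x+1]$. The bounds above and Jensen's inequality give
\[
\frac SN\leq\frac{p\,e^{20(1-p)}E}{(1-2p)e^{20p}E^2+p}.
\]
The right side equals $\frac14$ at $E=1$, and it strictly decreases for $E\geq1$ because $(1-2p)e^{20p}>p$. So if this agent attacks, then $u=0$ a.e.\ on $[x-1,x+1]$. Since $f_y>0$, the set $\Gamma$ is then null in $(x-2,x+2)\times\R$. Countably many such strips cover $\Gamma\cap([4,97]\times\R)$, so this set is null.

But then $q=0$ for $\theta\in[5,96]$. Every agent with $x\in[6,95]$ and $y\geq1$ now has exactly the odds \eqref{p}, and so he attacks. These signals have positive measure, which is a contradiction.\qed

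\end{document}
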